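# Polynomial-Time Causal Discovery in Mixtures of Many Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are pooled from $k$ populations, the population label confounds every observed variable. The known nonparametric method for recovering a causal graph on $n$ binary variables in this setting uses generic parameters, exact statistics, a graph shared by all populations, and $n^{O(\log k)}$ rank tests. We show that a population's local structure can be learned from samples *whatever the other populations are*. Suppose a bounded-degree network, with conditional probabilities bounded away from zero, supplies an $\alpha$ fraction of the data. For every $t$, an algorithm running in time $n^{O(t)}$ returns a short list of models, one of which matches all of the network's local conditionals with total squared error $O(t\alpha^{-1/t})$, independent of $n$. Under faithfulness with a margin, it follows that the Markov equivalence class of an individual's own population can be recovered exactly once the populations are separated by order $tk^{1/t}$. This takes polynomial time at separation $k^{\delta}$ and quasi-polynomial time at separation of order $\log k$. The populations may have different graphs, and the method extends to continuous confounders with nonlinear effects. We prove a matching statistical query lower bound. The approach replaces rank tests with tests of calibration.

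## 1 INTRODUCTION

A structural causal model records direct causal effects as the edges of a directed acyclic graph (DAG). Constraint-based discovery reads this graph, up to Markov equivalence, from conditional independences (Spirtes et al., 2000). A latent variable that acts on all of the observables destroys those independences. Such a variable is present whenever the data combine several unlabeled populations.

Most methods for this *global* confounding restrict the structural equations (Frot et al., 2019; Agrawal et al., 2023). Mazaheri et al. (2026) showed that one can restrict the confounder instead. If it has a known number $k$ of classes, then a shared DAG of degree $\Delta$ is generically identifiable from $O(\Delta^3\log k)$ binary variables. Their algorithm makes $n^{O(\Delta^2\log k)}$ rank tests on exact statistics.

Generic identifiability does not say what can be learned from samples, since the relevant matrices may be nearly singular. It also leaves open whether a superpolynomial running time is needed, and whether the confounder must be discrete. We ask a quantitative question: **how much of a causal graph can a confounder hide from an algorithm that runs in time $n^{O(t)}$?** Our answer is of order $tk^{1/t}$ vertices, however large the graph is.

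### 1.1 Problem Statement

We observe independent samples of $X\in\{0,1\}^n$ from $P=\mathbb E[h_U]$. Here $U$ is latent and $h_u$ is the law of $X$ in class $u$. Each $h_u$ is a Bayesian network on its own unknown DAG $G_u$, of in- plus out-degree at most $\Delta$. After training, we are shown one more individual and asked for the causal structure of that individual's class. When the classes share a DAG, this is the problem of Mazaheri et al.

**Assumptions.** For a positive distribution $h$, write $h_i(x)=h(X_i=1\mid X_{-i}=x_{-i})$. The coordinates on which $h_i$ depends form the Markov boundary $N_i$. We compare families of such conditionals by
$$d(h,q)^2=\sum_{i=1}^n\|h_i-q_i\|_\infty^2 .$$

**Definition 1.** A positive distribution $h$ is a *field* if $|N_i|\le D$ and $\beta\le h_i\le1-\beta$ for all $i$.

A Bayesian network of degree $\Delta$ with table entries in $[\beta_0,1-\beta_0]$ is a field with $D=\Delta^2$ and $\beta=\beta_0^{\Delta+1}$. Its tables are otherwise arbitrary, and its correlations need not decay with distance.

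**Definition 2.** The confounder has *complexity at most $k$* if its range can be split into $k$ cells so that $h_u\le2h_v$ pointwise whenever $u$ and $v$ share a cell.

A confounder with $k$ values qualifies. So does $U\in[0,1]^r$, with $k=O(n)^r$, when the DAG is shared and the table entries are Lipschitz in $U$. Indeed, on a cube of side $c/n$ each of the $n$ factors changes by a ratio of at most $1+1/(2n)$.

To orient edges we use restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013). Put
$$\operatorname{dep}_h(i,j\mid S)=\max_x\big|h(x_i,x_j,x_S)h(x_S)-h(x_i,x_S)h(x_j,x_S)\big| .$$

**Definition 3.** A network $h$ on $G$ is *$\gamma$-faithful* if $\operatorname{dep}_h(i,j\mid S)\ge\gamma$ for all sets $S$ of at most $\Delta$ other vertices in the following two cases:

- $i$ and $j$ are adjacent;
- $i-l-j$ is an unshielded triple, and $S$ contains $l$ exactly when $l$ is a collider.

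Throughout, $D,\Delta,\beta,\gamma$ are fixed. The constants $C$, and those in $O(\cdot)$, depend only on them.

### 1.2 Contributions

**Learning one population amid arbitrary others.** A *template* $q$ consists of an undirected graph of degree at most $D$, with neighborhoods $N_i^q$, and functions $q_i:\{0,1\}^n\to[0,1]$ depending only on $N_i^q$. The *best fit* $\hat q_x$ to a point $x$ in a list of templates is a member minimizing $\sum_i(x_i-q_i(x))^2$.

**Theorem 1.** There is an algorithm that takes an integer $t\ge1$, numbers $\alpha\in(0,1]$ and $\varepsilon\in(0,\frac12]$, and samples from an arbitrary distribution $P$ on $\{0,1\}^n$. It runs in time $n^{O(t)}$ and returns $O(\alpha^{-1}\log\frac{t}{\alpha\varepsilon})$ templates. For every field $h$ with $\alpha h\le P$ pointwise, and an independent $X\sim h$,
$$d(\hat q_X,h)^2\le C\big(t\alpha^{-1/t}+\ln(1/\varepsilon)\big)$$
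with probability at least $1-\varepsilon$.

Nothing is assumed about the rest of $P$. The theorem also covers bounded-degree Ising models with bounded parameters at any fixed temperature.

**Discovery without separation.** Let $I_{ij}$ be the largest change in $h_i$ caused by flipping $x_j$.

**Corollary 2.** Suppose $U$ has complexity at most $k$, and each $h_u$ is a field with $I_{ij}\ge\gamma$ for all $j\in N_i$. In time $n^{O(t)}$ and with probability $1-\varepsilon$, we can find the Markov boundaries, in a fresh individual's class, of all but $O(t(k/\varepsilon)^{1/t})$ vertices.

**Exact discovery.** If the confounder's effects exceed this error, all errors can be removed. We represent a Markov equivalence class by its completed partially directed graph (CP-DAG).

**Theorem 3.** Suppose $U$ has complexity at most $k$, and each $h_u$ is a field that is $\gamma$-faithful to $G_u$. Let $1\le t\le1+\ln(k/\varepsilon)$ and $\Lambda=Ct(k/\varepsilon)^{1/t}$. Assume one of the following.

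1. $U$ takes at most $k$ values, and $d(h_u,h_v)^2\ge\Lambda$ for $u\ne v$.
2. Whenever $d(h_u,h_v)^2\le\Lambda\varepsilon^{-2}\ln^2(k/\varepsilon)$, every assignment to at most $\Delta+2$ variables has the same probability under $h_u$ and $h_v$ up to $\gamma/40$.

Then, in time $n^{O(t)}\operatorname{poly}(k/\varepsilon)$, we can return the CP-DAG of a fresh individual's class with probability at least $1-\varepsilon$.

Only an upper bound on $k$ is needed. For fixed $\varepsilon,\delta,r$, three cases stand out.

| Confounder | Condition on $d(h_u,h_v)^2$ | Time |
|---|---|---|
| $k$ classes | at least a large constant times $\log k$ | $n^{O(\log k)}$ |
| $k$ classes | at least a large constant times $k^\delta$ | $\operatorname{poly}(n,k)$ |
| $U\in[0,1]^r$, Lipschitz tables and $(\Delta+2)$-wise marginals | at least $n^\delta\lVert u-v\rVert^2$, with $n$ large | $\operatorname{poly}(n)$ |

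**A matching lower bound.** A statistical query (SQ) algorithm asks for $\mathbb E_P\phi$, where $|\phi|\le1$, and receives an answer within a tolerance $\tau$ (Kearns, 1998).

**Theorem 4.** Let $n$ be even, $1\le t\le\ln k$ and $M=\lfloor tk^{1/t}/22\rfloor$. Suppose $8\ln(4k)\le M\le(n/2)^{1/6}$. There is a family of uniform mixtures of at most $k$ classes with the following properties.

- In each mixture the classes share a DAG, satisfy our assumptions with $D=\Delta=1$, $\beta=\frac14$, $\gamma=\frac1{64}$, and have pairwise $d^2\ge M/8$.
- Every SQ algorithm making $Q$ queries with $Q/\tau\le(n/2)^{t/4}/10$ can be made to get at least $M$ edges wrong, with probability at least $0.8$, on a random member of the family.

Without separation, $\lfloor\log_2k\rfloor$ errors are unavoidable even when $P$ is known exactly.

### 1.3 Related Works

**Mixtures of graphical models.** Anandkumar et al. (2012) allow class-specific graphs, but need alphabets larger than $k$ and small separators in the union of the graphs. Gordon et al. (2023) identify mixtures on a known DAG, and Lee and Gu (2026) study latent classes with a shared block structure. Mazaheri et al. (2026) is our starting point. Our assumptions are incomparable with theirs: we require margins, while they require genericity, a shared graph and a known $k$.

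**Mixtures of products.** For empty graphs, the general algorithms of Feldman et al. (2008), Chen and Moitra (2019) and Gordon et al. (2024) estimate the whole mixture, at a cost exponential in $k$. Our lower bound follows the method of hiding a moment-matching example among many coordinates (Blum et al., 1994; Chen and Moitra, 2019).

**Robust and list-decodable learning.** Charikar et al. (2017) introduced efficient high-dimensional estimation when most of the data are outliers. For Gaussian means, a trade-off of the form in Theorem 1 is due to Diakonikolas et al. (2018) and Kothari et al. (2018); see also Hopkins and Li (2018). These methods use concentration of linear statistics, which fails when one cause affects many descendants. For graphical models, Cheng et al. (2018) treat a known DAG and Diakonikolas et al. (2021) treat high-temperature Ising models, both with a small fraction of outliers. Without outliers, efficient structure learning is well understood (Bresler, 2015; Klivans and Meka, 2017). We know of no earlier list-decoding guarantee with dimension-free error for unknown graphs with long-range correlations.

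**Calibration.** Our predictors are trained by the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The new ingredients are the choice of tests, the moment bound they imply, and the extraction of a graph from the predictions.

## 2 PRELIMINARIES

**Notation.** Set $m=t\alpha^{-1/t}$, so that $m\ge1$ and $m\ge\ln(1/\alpha)$. If $m+\ln(1/\varepsilon)\ge n$, any template satisfies Theorem 1. We assume otherwise. Then $t\le n$, $1/\alpha\le n^t$ and $\ln(1/\varepsilon)\le n$. Running times count samples and arithmetic operations.

**Facts about fields.** A positive distribution has $j\in N_i$ exactly when $i\in N_j$, and factorizes over the cliques of the resulting graph (the Hammersley–Clifford theorem; Lauritzen, 1996). Every conditional probability of $X_i$ is an average of values of $h_i$, so the chain rule gives
$$h(X_S=a\mid X_{-S})\ge\beta^{|S|}.\tag{1}$$

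**Constraint-based discovery.** Suppose $h$ is $\gamma$-faithful to $G$, and we know its marginal probabilities on at most $\Delta+2$ variables to within $\gamma/10$. Each value of $\operatorname{dep}_h$ is then known to within $0.4\gamma$. Nonadjacent vertices are separated by the parents of one of them. Hence $i,j$ are nonadjacent exactly when some $S$ with $|S|\le\Delta$ has an estimate below $\gamma/2$. For such an $S$, an unshielded triple $i-l-j$ is a collider exactly when $l\notin S$. The rules of Meek (1995) then give the CP-DAG. We call this *running PC*.

**Outline of Algorithm.** We maintain a list containing a template within squared distance $R$ of $h$, and halve $R$ in each round. Phase I trains predictors around each template. Phase II uses a constant number of samples to turn their predictions into a better template. Phase III shortens the list.

## 3 CALIBRATION TESTS

We predict variables one at a time and require that each residual be nearly uncorrelated with products of earlier residuals. Weighted sums of residuals then have Gaussian-like moments under $P$. A population that was predicted badly would make one of these sums too large. The argument needs no independence under $P$.

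### 3.1 Calibrated Predictors

A *view* labels each vertex as *open*, *target* or *hidden*. Fix a view, a template $q$ and a budget $W\ge1$. Let $A$ be the set of targets $i$ for which all of $N_i^q$ is open.

A *predictor* is a family $(f_i)_{i\in A}$ of $[0,1]$-valued functions. Each $f_i$ reads only the open coordinates and the coordinates $j\in A$ with $j<i$. Define
$$b_i=\mathbf 1\Big[\sum_{j\in A,\ j<i}(f_j-q_j)^2<W\Big].$$
We require $f_i=q_i$ wherever $b_i=0$. Thus the predictor falls back on the template once its budget is spent, and at every point
$$V:=\sum_{i\in A}(f_i-q_i)^2\le W+1\le2W.\tag{2}$$

An *atom at $i$* is a function $b_jf_j^{a}x_j^{c}\prod_{l\in S}x_l$. Here $j\in A$, $j\le i$, $a\in\{0,1,2\}$, $c\in\{0,1\}$, and $S$ consists of at most $D$ open coordinates. We require $c=0$ when $j=i$. A *test at $i$* is $b_i$ times a product of at most $2t$ atoms at $i$. There are $n^{O(t)}$ tests, all with values in $[0,1]$.

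**Definition 4.** Let $L=5\cdot3^Dn$ and $\tau=n^{-1}(4tL^2)^{-t}$. A predictor is *calibrated* if $|\mathbb E_P[(X_i-f_i)\phi]|\le\tau$ for every $i\in A$ and every test $\phi$ at $i$.

**Lemma 5.** For any $P$, a calibrated predictor can be found with probability $1-\delta$ in time $n^{O(t)}\log(2/\delta)$.

The proof is in Appendix A.

### 3.2 Calibration Controls Every Large Population

Call a function *local* if it takes values in $[0,1]$ and depends on at most $D$ open coordinates.

**Lemma 6 (Moment bound).** Let $f$ be calibrated, let $J\subseteq A$, and let $g_i$ be local for $i\in J$. Put
$$\xi_i=b_i(g_i-f_i),\qquad Z=\sum_{i\in J}\xi_i(X_i-f_i).$$
Suppose $\sum_{i\in J}\xi_i^2\le M$ at every point, where $M\ge1$. Then $\mathbb E_PZ^{2t}\le2(tM)^t$. Consequently $\mathbb E_hZ\le\sqrt{2mM}$ whenever $\alpha h\le P$.

*Proof.* Since $|\xi_i|\le1$, we may assume $M\le n$. For a standard Gaussian $\Gamma$ and $v\ge0$, let
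$$\Phi(z,v)=\mathbb E(z+\sqrt v\,\Gamma)^{2t}=\sum_{j=0}^t\binom{2t}{2j}(2j-1)!!\,z^{2t-2j}v^j .$$
The even moments of a random sign are at most those of $\Gamma$, and the odd moments of both vanish. Expanding in powers of $\xi$ therefore gives
$$\tfrac12\big[\Phi(z+\xi,v)+\Phi(z-\xi,v)\big]\le\Phi(z,v+\xi^2).$$
Since $\Phi$ is convex in $z$, every $r\in[-1,1]$ satisfies
$$\Phi(z+\xi r,v)\le\Phi(z,v+\xi^2)+\frac r2\big[\Phi(z+\xi,v)-\Phi(z-\xi,v)\big].\tag{3}$$

Let $Z_{<i}$ be the part of $Z$ with indices below $i$. Set
$$v_i=M-\sum_{j\in J,\ j\le i}\xi_j^2,\qquad \Psi_i=\tfrac12\big[\Phi(Z_{<i}+\xi_i,v_i)-\Phi(Z_{<i}-\xi_i,v_i)\big].$$
Apply (3) with $r=X_i-f_i$ for each $i\in J$ in turn, and use $\Phi(z,v)\ge z^{2t}$. This yields the pointwise inequality
$$Z^{2t}\le\Phi(0,M)+\sum_{i\in J}(X_i-f_i)\Psi_i.\tag{4}$$

It remains to express $\Psi_i$ through tests. The multilinear expansion of a local function has coefficients of total absolute value at most $3^D$. The square of a local function is local. Hence $Z_{<i}\pm\xi_i$ and $v_i$ are linear combinations of $1$ and atoms at $i$, with coefficients of total absolute value at most $L$.

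The polynomial $\Phi$ has degree $2t$ and nonnegative coefficients, and $\Psi_i=b_i\Psi_i$. So $\Psi_i$ is a linear combination of tests at $i$, with total weight at most $\Phi(L,L)\le(4tL^2)^t$. By calibration, the sum in (4) has expectation at most $1$. Finally, $\Phi(0,M)=(2t-1)!!\,M^t\le(tM)^t$.

For the last claim, $\mathbb E_hZ\le(\alpha^{-1}\mathbb E_PZ^{2t})^{1/(2t)}\le\sqrt{2mM}$. ∎

The functions $g_i$ need not be known to the algorithm. We may therefore take them to be the true conditionals.

**Lemma 7.** Let $h$ be a field with $\alpha h\le P$ and $d(q,h)^2\le R$, where $R\ge m$. Let $f$ be calibrated with budget $W=R^{3/2}m^{-1/2}$. Let $A^*$ be the set of $i\in A$ for which $N_i$ is also open. Then
$$\mathbb E_h\sum_{i\in A^*}(f_i-h_i)^2\le8m^{1/4}R^{3/4}.$$

*Proof.* Note that $m\le R\le W$. Also, $\mathbb E_h[\xi\,(X_i-h_i)]=0$ for any $\xi$ that does not read $x_i$.

We first show that the budget is rarely spent. Apply Lemma 6 with $J=A$, $g_i=q_i$ and $M=2W$. Here $\xi_i=q_i-f_i$, so
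$$\mathbb E_hZ=\mathbb E_hV+\mathbb E_h\sum_{i\in A}\xi_i(h_i-q_i).$$
By (2) and Cauchy–Schwarz, $\mathbb E_hV\le2\sqrt{mW}+\sqrt{2WR}\le4\sqrt{RW}$. If some $b_i=0$ then $V\ge W$, so this event has $h$-probability at most $4\sqrt{R/W}$.

Next apply Lemma 6 with $J=A^*$ and $g_i=h_i$. Now $\sum\xi_i^2\le2R+2V\le6W$, so
$$\mathbb E_h\sum_{i\in A^*}b_i(h_i-f_i)^2=\mathbb E_hZ\le4\sqrt{mW}.$$
The terms with $b_i=0$ have $f_i=q_i$ and sum to at most $R$. The total is at most $4\sqrt{mW}+4R\sqrt{R/W}=8m^{1/4}R^{3/4}$. ∎

## 4 ALGORITHM

In Sections 4.1 and 4.2, $h,q,R,W$ are as in Lemma 7, and we condition on all predictors being calibrated.

### 4.1 Phase I: Combine the Views

Let $p$ be the largest power of $1/2$ with $p\le1/(16D)$. We use a family $\Omega$ of $O(n^3)$ views. In a uniformly random member, the labels are 3-wise independent, and each vertex is a target with probability $p$ and hidden with probability $p$. Evaluating all polynomials of degree at most two over a field of characteristic two and size at least $\max(n,1/p)$ gives such a family.

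Train a predictor $f^\omega$ for each $\omega\in\Omega$, and set $f_i^\omega=0$ for targets outside $A_\omega$. Define two medians:

- $F_i(x)$ is the median of $f_i^\omega(x)$ over the views in which $i$ is a target.
- $F_{ij}(x)$ is the median over the views in which $i$ is a target and $j$ is hidden.

Observe that $F_{ij}$ does not read $x_j$.

**Lemma 8.** There are functions $e_i\ge0$ with $\sum_i\mathbb E_he_i^2\le32p^{-2}m^{1/4}R^{3/4}$ such that, at every point,
$$|F_i-h_i|\le e_i,\qquad |F_{ij}-h_i|\le e_i\quad\text{for all }j\notin N_i\cup N_i^q\cup\{i\}.$$

*Proof.* Define
$$e_i(x)^2=4p^{-2}\,\mathbb E_\omega\big[\mathbf 1(i\in A^*_\omega)\,(f_i^\omega(x)-h_i(x))^2\big].$$
The bound on the sum follows from Lemma 7.

Each median in question is taken over at least a $p^2$ fraction of the views. Among those views, $N_i\cup N_i^q$ fails to be open in at most a $2D\cdot2p\le1/4$ fraction, by 3-wise independence. At least half of them have an error as large as the median's. So at least a $p^2/4$ fraction of all views have both $i\in A_\omega^*$ and an error that large. ∎

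### 4.2 Phase II: Propose Better Templates

The functions $F_i$ are accurate, but they may read every coordinate. Flipping coordinates one at a time is not a safe way to find $N_i$, since one of the $n$ flips may land on a rare error. We hide coordinates instead. By Lemma 8, hiding a non-neighbor has little effect, *uniformly over all non-neighbors*.

Let $s$ be a constant. Given points $y_1,\dots,y_s,z$, the procedure **Refine** has three steps.

1. For each $i$ and each $y_l$, score every $j\notin N_i^q\cup\{i\}$ by $|F_{ij}(y_l)-F_i(y_l)|$, and select the $D$ highest scores. Let $S_i$ consist of $N_i^q$ and all selected vertices.
2. Put $\tilde q_i(x)=F_i(x_{S_i},z_{-S_i})$.
3. Round $\tilde q$ to a template $q'$ using Lemma 9.

**Lemma 9.** Suppose each $\tilde q_i$ takes values in $[0,1]$ and depends on $O(1)$ known coordinates other than $i$. In polynomial time one can compute a template $q'$ with $d(q',h)\le2(1+D/\beta)\,d(\tilde q,h)$ for every field $h$.

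The proof is in Appendix A.

**Lemma 10.** For every $\eta>0$ there are constants $s$ and $K$ with the following property. If $R\ge Km$ and $y_1,\dots,y_s,z$ are independent draws from $h$, then $d(q',h)^2\le\eta R$ with probability at least $1/2$.

*Proof.* Put $a_i=\|q_i-h_i\|_\infty$ and fix $j\in N_i\setminus N_i^q$. Since $q_i$ ignores $x_j$, we have $I_{ij}\le2a_i$.

Say that $y$ *reveals* $j$ if $|F_{ij}(y)-h_i(y)|\ge I_{ij}/2$. Take two assignments to $N_i$ that differ only at $j$ and attain $I_{ij}$. Whatever the coordinates outside $N_i$ are, $F_{ij}$ has the same value on both, so one of them reveals $j$. By (1), a draw from $h$ reveals $j$ with probability at least $\beta^D$.

Suppose $y$ reveals $j$, but $j$ is not selected. Its score is at least $I_{ij}/2-e_i(y)$. Since $|N_i\setminus\{j\}|<D$, some selected vertex lies outside $N_i$, and its score is at most $2e_i(y)$. Hence $I_{ij}\le6e_i(y)$. It follows that
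$$\mathbb E\big[I_{ij}^2\,\mathbf 1(j\notin S_i)\big]\le36s\,\mathbb E_he_i^2+4(1-\beta^D)^sa_i^2.\tag{5}$$

Lemma 8 also gives
$$\|\tilde q_i-h_i\|_\infty\le\max_a e_i(a,z_{-S_i})+\sum_{j\in N_i\setminus S_i}I_{ij}.$$
The point $z$ is independent of $S_i$, and $|S_i|\le(s+1)D$. By (1), the first term has mean square at most $\beta^{-(s+1)D}\mathbb E_he_i^2$. Square the inequality, use (5), and sum over $i$. For a constant $C_s$ depending on $s$,
$$\mathbb E\,d(\tilde q,h)^2\le C_s\,m^{1/4}R^{3/4}+8D^2(1-\beta^D)^sR .$$
Choose first $s$ and then $K$ so that the right side is at most $\eta R/(8(1+D/\beta)^2)$. Lemma 9 and Markov's inequality finish the proof. ∎

### 4.3 Phase III: Prune the List

We cannot tell which samples come from $h$, so Phase II tries many tuples. A single further sample from $h$ then selects a nearly best result.

**Lemma 11.** There is a constant $C_1$ with the following property. Let $h$ be a field, let $\mathcal L$ be a fixed list of templates, and let $X\sim h$. With probability at least $1-\delta$,
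$$d(\hat q_X,h)^2\le C_1\Big(\min_{q\in\mathcal L}d(q,h)^2+\ln\frac{2|\mathcal L|}{\delta}\Big).$$

The proof is in Appendix A. Take $s$ and $K$ from Lemma 10 with $\eta=1/(4C_1)$. Set $R^*=K^*(m+\ln(1/\varepsilon))$ for a large constant $K^*\ge K$.

> **Algorithm 1.** Start with $R=n$, and with $\mathcal L$ containing only the template $q_i\equiv1/2$. While $R>R^*$, set $\delta=\varepsilon/(12R)$ and do the following.
>
> 1. **Phase I.** For each $q\in\mathcal L$ and $\omega\in\Omega$, train a predictor with budget $R^{3/2}m^{-1/2}$ and failure probability $\delta/|\Omega|$.
> 2. **Phase II.** For each $q\in\mathcal L$, run Refine on $\lceil2\alpha^{-(s+1)}\ln(1/\delta)\rceil$ fresh tuples from $P$. Collect all results in $\mathcal L'$.
> 3. **Phase III.** Draw $\lceil2\alpha^{-1}\ln(1/\delta)\rceil$ fresh samples. Replace $\mathcal L$ by their best fits in $\mathcal L'$, and halve $R$.
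>
> Return $\mathcal L$.

**Proof of Theorem 1.** Fix $h$ with $\alpha h\le P$. We may regard each sample as coming from $h$ with probability $\alpha$. We claim that $\mathcal L$ always contains a template $q$ with $d(q,h)^2\le R$. This holds initially. Assume it holds at the start of a round.

The predictors for $q$ are all calibrated, except with probability $\delta$. Each tuple comes entirely from $h$ with probability $\alpha^{s+1}$. By Lemma 10, $\mathcal L'$ then contains a template within squared distance $R/(4C_1)$, except with probability $\delta$.

By Lemma 11, each sample in Phase III has probability at least $\alpha/2$ of selecting a template within squared distance
$$R/4+C_1\ln(4|\mathcal L'|).$$
Here $\ln(4|\mathcal L'|)=O(\ln(1/\alpha)+\ln(R/\varepsilon))$. Since $\ln(1/\alpha)\le m$ and $R>R^*$, the displayed quantity is at most $R/2$ once $K^*$ is large. Some sample succeeds, except with probability $\delta$. This proves the claim.

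The failure probabilities sum to $\sum_R\varepsilon/(4R)\le\varepsilon/2$. The final list contains a template within squared distance $R^*$. Applying Lemma 11 to it with $\delta=\varepsilon/2$ gives the error bound.

The last round has $R\le2R^*$, which gives the list size. There are $O(\log n)$ rounds, each taking time $n^{O(t)}\operatorname{poly}(1/\alpha)=n^{O(t)}$. ∎

## 5 FROM TEMPLATES TO CAUSAL GRAPHS

Suppose $U$ has complexity at most $k$. If $u$ lies in a cell of mass $w$, then $P\ge(w/2)h_u$. Cells of mass below $2\alpha$ have total mass at most $2\alpha k$, so
$$\Pr(\alpha h_U\le P)\ge1-2\alpha k.\tag{6}$$

**Proof of Corollary 2.** Apply Theorem 1 with $\alpha=\varepsilon/(4k)$ and failure probability $\varepsilon/2$, and use (6). Since $\ln(1/\varepsilon)\le t\varepsilon^{-1/t}$, the squared error is $O(t(k/\varepsilon)^{1/t})$. For each $i$, return the coordinates whose flip can change the $i$th function of $\hat q_X$ by more than $\gamma/2$. This set is $N_i$ whenever that function has error below $\gamma/4$. At most $16\gamma^{-2}d(\hat q_X,h_U)^2$ vertices fail this condition. ∎

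**Proof of Theorem 3.** Let $\eta=\varepsilon\gamma/1000$. Apply Theorem 1 with $\alpha=\eta/(2k)$ and failure probability $\eta$, and let $\rho^2=O(t(k/\varepsilon)^{1/t})$ be its error bound. Call $(u,x)$ *misplaced* if $d(\hat q_x,h_u)>\rho$. By (6), a fresh individual is misplaced with probability at most $2\eta$, averaged over the training.

Let $(U,X)$ be the individual and $(U',X')$ an independent copy. We will construct an observable set $\mathcal K\subseteq\{0,1\}^n$. For the analysis, we also construct a set of classes $\mathcal K^*$ containing $U$. We want three properties:

- (a) the $(\Delta+2)$-wise marginal probabilities of each class in $\mathcal K^*$, and those on fewer variables, are within $\gamma/40$ of those of $h_U$;
- (b) the events $\{X'\in\mathcal K\}$ and $\{U'\in\mathcal K^*\}$ have a symmetric difference of probability at most $(\gamma/40)\Pr(U'\in\mathcal K^*)$;
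- (c) $\Pr(U'\in\mathcal K^*)\ge\eta/\max(k,|\mathcal L|)$.

By (b), conditioning on either event gives the same law up to $\gamma/40$ in total variation. By (b) and (c), polynomially many samples estimate the marginals of $P(\cdot\mid\mathcal K)$ to within $\gamma/40$, except with probability $\eta$. By (a), these estimates are within $3\gamma/40<\gamma/10$ of the marginals of $h_U$. Running PC then returns the CP-DAG of $G_U$.

*Case 1.* Take $\mathcal K=\{x:d(\hat q_x,\hat q_X)\le2\rho\}$ and $\mathcal K^*=\{U\}$. Choose $C$ so that $\Lambda>36\rho^2$.

Given the training, let $c_u$ be the probability that $(U',X')$ is misplaced and either $U'=u$ or $d(\hat q_{X'},h_u)\le3\rho$. If $(U,X)$ is not misplaced, the symmetric difference in (b) has probability at most $c_U$. The balls of radius $3\rho$ around the classes are disjoint, so $\mathbb E\sum_uc_u\le4\eta$.

The classes with $c_u>(\gamma/40)\Pr(U=u)$ therefore have expected mass at most $160\eta/\gamma$. The classes violating (c) have mass at most $\eta$. The total failure probability is below $\varepsilon$.

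*Case 2.* We partition by exponential shifts, following Miller et al. (2013). Draw independent exponential variables $\theta_q$ of mean $\rho/\eta$ for $q\in\mathcal L$, and define
$$\Pi(g)=\arg\min_{q\in\mathcal L}\big(d(g,q)-\theta_q\big).$$
Given the other shifts, $q$ wins when $\theta_q$ exceeds a threshold. By memorylessness, it then wins by more than $2\rho$ with probability at least $e^{-2\eta}$. Hence $\Pi$ separates two points at distance at most $\rho$ with probability at most $2\eta$.

Give a point $x$ the label $\Pi(\hat q_x)$. Give a class $u$ the label $\Pi(h_u)$ if $h_u$ is within $\rho$ of $\mathcal L$, and no label otherwise. An individual's two labels agree except with probability $4\eta$. Let $\mathcal K$ and $\mathcal K^*$ be the points and the classes that carry the label of $X$.

Except with probability $\eta$, all shifts are at most $(\rho/\eta)\ln(|\mathcal L|/\eta)$. Two classes with the same label are then within distance
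$$2\rho+2\max_q\theta_q=O(\rho\,\varepsilon^{-1}\ln(k/\varepsilon)).$$
This gives (a) when $C$ is large.

Summed over all labels, the symmetric differences in (b) have expected probability at most $8\eta$. So the labels violating (b) have expected mass at most $320\eta/\gamma$. Those violating (c) have mass at most $\eta$. The total failure probability is again below $\varepsilon$. ∎

## 6 LOWER BOUNDS

### 6.1 Hiding Edges with a Code

**Proof of Theorem 4.** We first choose a binary linear code $\mathcal C$ of length $M$. Take a random generator matrix with $\lfloor\log_2k\rfloor$ rows.

- The probability that $\mathcal C^\perp$ has a nonzero word of weight at most $t$ is at most $(eM/t)^t\cdot2/k\le1/4$.
- The probability that some nonzero message has a codeword of weight below $M/4$ is at most $ke^{-M/8}\le1/4$.

Fix a code for which neither event occurs.

Use values $\pm1$, and group the variables into $\nu=n/2$ pairs. A *true* pair has law $(1+xy/4)/4$, generated by an edge. A *false* pair with sign $\sigma$ has no edge: its two variables are independent with mean $\sigma/2$. Averaging a false pair over a uniform sign gives the law of a true pair.

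For an injection $\pi:[M]\to[\nu]$, let $P_\pi$ be the following mixture. The class is a uniform codeword of $\mathcal C$, written as signs $(\sigma_1,\dots,\sigma_M)$. Pair $\pi(j)$ is false with sign $\sigma_j$, all other pairs are true, and the pairs are independent given the class. The stated values of $D,\Delta,\beta,\gamma$ are immediate. Two classes differ by $1/2$ at no fewer than $M/2$ vertices, so $d^2\ge M/8$.

Let $P_0$ be the law in which all pairs are true. On pair $j$, set
$$g_j=\frac{(x+y)/2}{1+xy/4},\qquad g_S=\prod_{j\in S}g_j .$$
Under $P_0$ the functions $g_S$ are orthogonal and have norm at most one. Identifying words with their supports,
$$\frac{P_\pi}{P_0}=\mathbb E_\sigma\prod_{j=1}^M(1+\sigma_jg_{\pi(j)})=\sum_{w\in\mathcal C^\perp}g_{\pi(w)} .$$

For a query $\phi$, Bessel's inequality gives $\sum_S(\mathbb E_{P_0}[\phi g_S])^2\le1$. Under a random $\pi$, the set $\pi(w)$ is uniform among sets of its size. Since $M\le\nu^{1/6}$,
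$$\mathbb E_\pi\big|\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi\big|\le\sum_{l=t+1}^M\binom Ml\binom\nu l^{-1/2}\le\sum_{l>t}\nu^{-l/4}\le\nu^{-t/4}.$$

Answer every query according to $P_0$. By Markov's inequality and a union bound, all answers are valid for $P_\pi$ with probability at least $0.9$. The output on these answers is independent of $\pi$. Let $O$ be the set of pairs in which it omits the edge. If $|O|\ge2M$, it makes at least $M$ errors. Otherwise, $O$ misses every false pair with probability at least $1-2M^2/\nu\ge0.9$, and it again makes $M$ errors.

For the final claim, use the full code of length $\lfloor\log_2k\rfloor$. Then $P_\pi=P_0$ for every $\pi$, and the same count applies. ∎

### 6.2 Orientation Needs Some Separation

Corollary 2 cannot be extended to orientations. Consider a single population on
$$a\to c_1\leftarrow b,\qquad c_1\to c_2\to\cdots\to c_{n-2},$$
where each later $c_i$ is a noisy copy of its parent. Choose generic tables so that $(a,b,c_1)$ is close to uniform. Every edge is oriented in the CP-DAG.

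The eight product laws on three bits with biases in $\{1/4,3/4\}$ are linearly independent and average to the uniform law. So the law of $(a,b,c_1)$ is a mixture of them. The same observed distribution therefore arises from eight classes whose shared DAG is the path alone. In that CP-DAG no edge is oriented.

## 7 DISCUSSION

Under our margin assumptions, a confounder of complexity $k$ can conceal only $O(\log k)$ Markov boundaries from an algorithm that runs in quasi-polynomial time, and this order is unavoidable. In time $n^{O(t)}$ the bound becomes $O(tk^{1/t})$. A confounder whose classes differ by more than this can be detected and removed, after which ordinary causal discovery applies.

The results have limitations. The constants, including those in the exponent, grow rapidly with $D$ and $1/\beta$, and we have not tried to make the algorithm practical. Theorem 4 concerns SQ algorithms, whereas Algorithm 1 also inspects individual samples. The computational match is therefore the usual form of evidence for optimality, and is not a bound on all algorithms. We do not know whether the extra logarithmic factors in the second case of Theorem 3 are necessary, or whether a bound on in-degree alone would suffice.

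## A Deferred Proofs

### A.1 Proof of Lemma 5

Treat the vertices $i\in A$ in increasing order, starting each from $f_i=q_i$. Form the tests at $i$ using the current $f_i$. With fresh samples, estimate every $\mathbb E_P[(X_i-f_i)\phi]$ to within $\tau/4$.

If all estimates have absolute value at most $3\tau/4$, move to the next vertex. The calibration conditions at $i$ then hold, and later steps do not affect them.

Otherwise we have found a test $\phi$ and a sign $\sigma$ with $\sigma\,\mathbb E_P[(X_i-f_i)\phi]\ge\tau/2$. Replace $f_i$ by $f_i+\sigma\tau\phi/2$, clipped to $[0,1]$. The new function reads only permitted coordinates. It is unchanged where $b_i=0$, because $\phi$ has the factor $b_i$.

Each update lowers $\mathbb E_P(X_i-f_i)^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. So at most $4/\tau^2$ updates are needed per vertex, and we stop after that many in any case. Each update adds $O(t)$ gates to a circuit computing the predictor. Since $1/\tau=n^{O(t)}$, Hoeffding's inequality and a union bound give the stated cost. ∎

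### A.2 Proof of Lemma 9

Replace each $\tilde q_i$ by a closest function $\bar q_i$, in the sup norm, that depends on a set $T_i$ of at most $D$ of its coordinates. This is a search of constant size. Fixing in $h_i$ the coordinates that $\tilde q_i$ ignores gives a candidate within $\|\tilde q_i-h_i\|_\infty$ of $\tilde q_i$. Therefore
$$a_i:=\|\bar q_i-h_i\|_\infty\le2\|\tilde q_i-h_i\|_\infty .$$

Now keep $j\in T_i$ only if $i\in T_j$, and set the dropped coordinates of $\bar q_i$ to zero. The result $q'$ is a template.

Switching $x_j$ from $0$ to $1$ changes $\operatorname{logit}h_i$ by the conditional log odds ratio of $(X_i,X_j)$, which is symmetric in $i$ and $j$. On $[\beta,1-\beta]$ the derivative of the logit lies between $4$ and $2/\beta$. Thus $I_{ij}\le I_{ji}/(2\beta)$.

If $j$ was dropped from $T_i$, then $\bar q_j$ ignores $x_i$, so $I_{ji}\le2a_j$. Hence
$$\|q'_i-h_i\|_\infty\le a_i+\beta^{-1}\sum_{j\in N_i}a_j .$$
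The adjacency matrix of the graph of $h$ has norm at most $D$. Taking Euclidean norms proves the lemma. ∎

### A.3 Proof of Lemma 11

Fix $q\in\mathcal L$. Put $a_i=\|q_i-h_i\|_\infty$, $\rho_q=d(q,h)$, and
$$Y_i=(X_i-q_i)^2-(X_i-h_i)^2=(q_i-h_i)^2-2(q_i-h_i)(X_i-h_i).$$
Then $|Y_i|\le2a_i$, and $Y_i$ depends only on $B_i=\{i\}\cup N_i\cup N_i^q$.

The union of the graphs of $h$ and $q$ has degree at most $2D$. We can therefore color its vertices with $\chi=(2D+1)^3$ colors so that vertices of the same color are at distance at least four.

Fix a color class $I$, and condition on all coordinates outside $\bigcup_{i\in I}B_i$. The blocks $B_i$ for $i\in I$ are disjoint and nonadjacent, so these $Y_i$ are conditionally independent. The term $(q_i-h_i)(X_i-h_i)$ has conditional mean zero. By (1), the conditional mean of $Y_i$ lies in $[\beta^{2D}a_i^2,\ a_i^2]$.

By Hoeffding's inequality, $\sum_{i\in I}Y_i$ is within $(8\lambda\sum_{i\in I}a_i^2)^{1/2}$ of its conditional mean, except with probability $2e^{-\lambda}$. Take $\lambda=\ln(2\chi|\mathcal L|/\delta)$ and $\kappa=\sqrt{8\chi\lambda}$. Sum over the colors using Cauchy–Schwarz, and take a union bound. With probability $1-\delta$, every $q\in\mathcal L$ satisfies
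$$\beta^{2D}\rho_q^2-\kappa\rho_q\le\sum_iY_i\le\rho_q^2+\kappa\rho_q .$$

The best fit minimizes the middle expression. Write $\hat\rho$ for its distance to $h$, and $\rho_*=\min_q\rho_q$. Then $\beta^{2D}\hat\rho^2-\kappa\hat\rho\le\rho_*^2+\kappa\rho_*$, so $\hat\rho^2=O(\rho_*^2+\kappa^2)$. ∎
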